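# The Optimal Misclassification Rate of Fisher Linear Discriminant Under Adaptive Resampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov sampling tries to improve Fisher linear discriminant (FLD) by using one fitted discriminant to choose the training sample of the next. We determ, up to a constant factor, what any rule of this kind can guarantee for linearly separable classes in high dimension. If the margin in the Mahalanobis metric is $\gamma$, the minimax misclassification rate after $t$ fits has order $\min\{1,(\gamma t)^{-2}\}$. The main result is the lower bound. We construct a separable distribution on which every classifier built from the $t$ fitted discriminants has error at least $1/2-O(\gamma t)$, although one support vector machine trained on the same data has vanishing error. The sampling rule may be randomized, discontinuous, and computationally unbounded, and it may reuse the data in every round. The proof rests on a density comparison between adaptive least-squares fits and nonadaptive observations in Gaussian noise. An accelerated reweighting algorithm attains the matching upper bound.**

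***Index Terms*— Fisher linear discriminant (FLD), Gaussian comparison, Markov sampling, minimax rate, reweighted least squares.**

## I. Introduction

A learning algorithm can often be improved by changing nothing but the sample on which it is trained. Bagging and boosting are the best known examples [4]. Zou *et al.* [1] proposed such a method for Fisher linear discriminant (FLD). They fit a preliminary discriminant, run a Markov chain on the data with acceptance probabilities determined by its losses, and fit again. They proved generalization bounds for uniformly ergodic Markov chain samples and observed smaller misclassification rates than with independent sampling. Xu *et al.* [2] carried the method over to the support vector machine (SVM), and Zou *et al.* [3] studied its repeated application. Kolossov *et al.* [5] analyzed one round of selection guided by a surrogate model.

The question behind [1] is how to sample from a large dataset so that FLD classifies well. The bounds in [1] do not answer it, since they concern the squared loss under the stationary distribution of the chain. They leave open the possibility that a well-designed sampling rule, repeated a few times, makes FLD competitive with the best linear classifier.

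Known lower bounds do not exclude this possibility. Long and Servedio [6] showed that boosting needs many sequential stages, but their weak learner is adversarial. Kornowski and Shamir [7] proved nearly tight bounds for finding a separator by deterministic algorithms that use matrix–vector products. Randomized lower bounds for such products are known for linear systems [8], but a single FLD fit solves an entire linear system. Algorithms that use weighted least-squares solves have strong upper bounds [9], [10], and there are lower bounds for particular families, such as log-barrier methods [11].

In this paper, we determine the best worst-case performance of all sampling rules that work with labels and fitted scores. In high dimension, the optimal misclassification rate after $t$ fits has order $\min\{1,(\gamma t)^{-2}\}$, where $\gamma$ is the margin. In particular, no sampling rule can guarantee a constant advantage over guessing with $d^{o(1)}$ fits in dimension $d$. The lower bound allows exact fits, arbitrary weights, regularization, reuse of the data, and any nonlinear combination of the fitted discriminants. Allowing randomization is essential, because every sampling method is randomized.

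The proof draws on several earlier ideas. Chains that reveal one coordinate per query go back to Nemirovski and Yudin [13], and a telescoping construction is also used in [7]. Hiding a distribution among Gaussian coordinates by matching moments follows Diakonikolas *et al.* [14]. Replacing a Gaussian matrix by Gaussian vectors originates with Gordon [15]; see [16] for one convex problem and [17] for prescribed sequences of problems. Celentano *et al.* [18] reduced first-order methods to noisy observations, and our Jacobian computation is of Kac–Rice type [19]. The new ingredient is a comparison of densities that survives arbitrary measurable adaptation to exact answers.

Section II defines the model, and Section III states the results. Section IV describes the optimal algorithm and the hard distribution. Section V concludes, and the proofs are in the Appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute.

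### A. Fisher Linear Discriminant

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent examples from a distribution $\rho$ on $\mathbb R^d\times\{-1,1\}$. For weights $p\in[0,\infty)^n$, targets $b\in\mathbb R^n$, and $\lambda\ge0$, a *fit* is

$$\mathbf w=\arg\min_{\mathbf w}\ \sum_{i=1}^n p_i\,(b_i-\mathbf w^T\mathbf x_i)^2+\lambda\|\mathbf w\|^2. \tag{1}$$

If $b_i=y_i$ and $p_i$ counts how often example $i$ was sampled, then (1) is the least-squares form of FLD used in [1]. When $\lambda=0$, we require the inputs of positive weight to span the same space as all the inputs, and we take the minimizer of least norm. The numbers $\mathbf w^T\mathbf x_i$, $1\le i\le n$, are the *scores* of the fit.

Unregularized FLD is invariant under linear changes of coordinates, so we use a margin with the same invariance.

**Definition 1:** The distribution $\rho$ has *margin* $\gamma$ if some $\mathbf w_*$ satisfies $y\,\mathbf w_*^T\mathbf x\ge\gamma$ almost surely and $\mathrm E(\mathbf w_*^T\mathbf x)^2\le1$.

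### B. Resampling Schemes

**Definition 2:** A *$t$-round scheme* performs fits $\mathbf w_1,\dots,\mathbf w_t$. In each round, it chooses $(p,b,\lambda)$ as a measurable function of the labels, the scores of all earlier fits, and its own randomness. It outputs a classifier of the form $\Phi(\mathbf w_1^T\mathbf x,\dots,\mathbf w_t^T\mathbf x)$.

The misclassification rate of this classifier is at least

$$\mathcal R(\mathbf w_1,\dots,\mathbf w_t)=\inf_\Phi\ \mathrm P\{\Phi(\mathbf w_1^T\mathbf x,\dots,\mathbf w_t^T\mathbf x)\ne y\},$$

where the infimum is over all measurable $\Phi$.

**Remark 1:** The Markov sampling algorithm of [1] is a two-round scheme, whatever the length of its chain. Definition 2 also covers repeated Markov sampling, bagging and boosting of FLD, selection of easy or hard examples, and iteratively reweighted least squares. A fit with an intercept costs two rounds. Indeed, it is a combination of the fits to the targets $y_i$ and $1$, with a coefficient that can be computed from their scores.

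## III. Bounds on the Misclassification Rate

Our main result concerns an explicit distribution $\rho_0=\rho_0(d,\gamma,t)$ of margin $\gamma$, defined in Section IV-B.

**Theorem 1:** There are absolute constants $C_1,d_0$ with the following property. Let

$$d\ge d_0,\qquad d\le n\le d^{1.02},\qquad \gamma\ge d^{-1/40},\qquad 1\le t\le \frac1{12\gamma}.$$

There is a random invertible linear change of the input coordinates of $\rho_0$, after which every $t$-round scheme satisfies

$$\mathcal R(\mathbf w_1,\dots,\mathbf w_t)\ \ge\ \frac12-C_1\gamma t$$

with probability at least $1-d^{-1/2}$. The law of the change of coordinates does not depend on the scheme. For schemes that always take $\lambda=0$, the bound holds for $\rho_0$ itself.

**Remark 2:** The data in Theorem 1 are sufficient for learning. If $n=\lfloor d^{1.01}\rfloor$, every hyperplane through the origin that separates the sample has error $O(d^{-0.01}\ln d)$ with high probability, by Lemma 2. Thus one hard-margin SVM is almost perfect. For $\gamma=d^{-1/40}$, resampled FLD nevertheless has error at least $0.49$ for a number of rounds proportional to $d^{1/40}$.

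Theorem 1 is proved in Appendix B. The next theorem shows that its threshold $t\asymp1/\gamma$ is correct.

**Theorem 2:** Let $\rho$ have margin $\gamma$, and let $n,t\ge2$. Algorithm 1 uses $t$ fits, all with $b_i=y_i$, $\lambda=0$, and weights in $[1,4]$. It returns a linear classifier with expected misclassification rate at most

$$\frac{66}{(\gamma t)^2}+O\Big(\frac{d\ln n}{n}\Big).$$

Let $\mathcal R^*(\gamma,t,d,n)$ be the infimum, over $t$-round schemes, of the worst expected misclassification rate over distributions of margin $\gamma$.

**Corollary 1:** There are absolute constants $c,C>0$ with the following property. Fix $\gamma\in(0,1/2]$ and $t\ge1$. Let $d\to\infty$ with $d\ln d=o(n)$ and $n\le d^{1.01}$. Then, for all large $d$,

$$c\min\{1,(\gamma t)^{-2}\}\ \le\ \mathcal R^*(\gamma,t,d,n)\ \le\ C\min\{1,(\gamma t)^{-2}\}.$$

Theorem 2 and Corollary 1 are proved in Appendix C.

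## IV. Optimal Reweighting and the Hard Distribution

### A. Accelerated Reweighting Algorithm

Algorithm 1 applies Nesterov's acceleration [20] to the squared hinge criterion of Ho and Kashyap [21]. It obtains each gradient as the difference of two FLD fits.

---

**Algorithm 1** Accelerated Reweighting for FLD

*Step 1:* Draw $p^0$ uniformly from $[2,3]^n$, and fit FLD with these weights to obtain $\mathbf w^0$. Put $e_i=1-y_i\mathbf x_i^T\mathbf w^0$, $\bar{\mathbf w}_0=\hat{\mathbf w}_0=\mathbf w^0$, and $j=1$.

*Step 2:* Put $\theta_j=2/(j+1)$ and $\tilde{\mathbf w}=(1-\theta_j)\bar{\mathbf w}_{j-1}+\theta_j\hat{\mathbf w}_{j-1}$. Let $q_i=(1-y_i\mathbf x_i^T\tilde{\mathbf w})_+/e_i$, with $q_i=0$ if $e_i=0$. Let $\varepsilon=1/(t(1+\max_i|q_i|))$.

*Step 3:* Fit FLD with weights $p=p^0+\varepsilon q$ to obtain $\mathbf w^j$. Put $\Delta=(\mathbf w^j-\mathbf w^0)/\varepsilon$.

*Step 4:* Put $\bar{\mathbf w}_j=\tilde{\mathbf w}+\Delta$ and $\hat{\mathbf w}_j=\hat{\mathbf w}_{j-1}+\Delta/\theta_j$.

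*Step 5:* If $j<t-1$, increase $j$ and go to Step 2. Otherwise output $\operatorname{sgn}(\bar{\mathbf w}_{t-1}^T\mathbf x)$.

---

**Remark 3:** Consider the chain that proposes a uniformly random index $i'$ and moves from $i$ to $i'$ with probability $\min\{1,p_{i'}/p_i\}$. Since $p\in[1,4]^n$, it is uniformly ergodic with rate $3/4$, and its stationary distribution is proportional to $p$. Each fit in Algorithm 1 is therefore the limit of FLD on a long Markov sample. Theorem 2 concerns this limit, whereas Theorem 1 covers both the limit and finite chains.

### B. The Hard Distribution

Put

$$k=2t+1,\qquad D=d-k,\qquad \beta=2\gamma\sqrt k,\qquad K=2\sqrt k/\gamma .$$

Let $\mu_1,\dots,\mu_{k-1},\nu_1,\dots,\nu_k$ be independent. Each $\mu_j$ equals $K$ with probability $1/(1+K^2)$ and equals $-1/K$ otherwise. Each $\nu_j$ has density $\psi(u)\propto(7-u^2)_+^2$. All these variables have mean $0$ and variance $1$. Define

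$$\begin{aligned}
z_1&=\beta+\tfrac12(\mu_1-\nu_1),\\
z_j&=\tfrac12(\mu_{j-1}+\nu_{j-1})+\tfrac12(\mu_j-\nu_j),\qquad 1<j<k,\\
z_k&=\tfrac12(\mu_{k-1}+\nu_{k-1})+\tfrac1{12}\beta\nu_k .
\end{aligned}$$

Let $g$ be standard Gaussian in $\mathbb R^D$ and let $y$ be a uniform sign, with $z,g,y$ independent. Then $\rho_0$ is the law of $(\mathbf x,y)$, where $\mathbf x=y\,(z,g)$.

### C. Discussion

The sum of all the $z_j$ is positive, because $\nu_1,\dots,\nu_{k-1}$ cancel. The first $k-1$ coordinates, however, carry almost no information about the label. Neighboring coordinates are strongly anticorrelated on typical examples, but the rare large values of $\mu_j$ cancel this correlation exactly. A least-squares fit can exploit a link of the chain only after those rare examples have been located and reweighted. The difficulty is to prove that sampling fluctuations and extreme weights offer no shortcut.

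Some restriction on what the scheme sees is necessary. With access to the raw inputs, it could train an SVM and then select the support vectors, on which FLD is closely related to the SVM [12].

## V. Conclusion

For separable classes in high dimension, we identified the best misclassification rate that resampling can guarantee for FLD. Any fixed advantage over guessing requires on the order of $1/\gamma$ fits, and after that point the optimal error decays as $(\gamma t)^{-2}$. Randomization, regularization, modified targets, and nonlinear ensembles do not change this order. Gains from a single round, such as those reported in [1], must therefore depend on properties of the data beyond separability.

Two questions remain. The exponent $1/40$ was not optimized, and we do not know the optimal number of fits as a function of $d$ alone. Our lower bound also assumes $n\le d^{1.02}$, and we do not know the optimal rate when $n$ is a large power of $d$.

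## Appendix A

This appendix contains the tools for the proofs. Lemmas 3, 5, and 6 assume the conditions of Theorem 1, with $d$ sufficiently large. We put

$$m=d^{1/40},\quad N=n+d,\quad M=4m^2,\quad \Lambda=m^2\ln^2d,\quad \eta=m^{-16}.$$

Then $k\le m$, $\beta\le1/2$, and $2d\le N\le m^{41}$. The notation $\tilde O$ hides powers of $\ln d$. We write $\varphi$ for a standard Gaussian density of the appropriate dimension.

**Lemma 1 [22], [23]:** Let $X\in\mathbb R^N$ have independent centered entries bounded by $M$. Fix a vector $e$, a matrix $T$ with $\|T\|\le1$, and $1\le\Lambda\le N$. Each of the bounds

$$|e^TX|=O(M\sqrt\Lambda\,\|e\|),\qquad |X^TTX-\mathrm EX^TTX|=O(M^2\sqrt{\Lambda N})$$

holds with probability at least $1-2e^{-\Lambda}$.

**Lemma 2 [24]:** With probability at least $1-1/n$, every $\mathbf w\in\mathbb R^d$ satisfies

$$\mathrm P\{y\mathbf w^T\mathbf x\le0\}\le\frac2n\,\#\{i:y_i\mathbf w^T\mathbf x_i\le0\}+O\Big(\frac{d\ln n}n\Big).$$

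**Lemma 3:** The vector $z$ has the following properties.

1) We have $\sum_jz_j\ge\gamma\sqrt k$ and $\mathrm E(\sum_jz_j)^2\le k$. Hence $\rho_0$ has margin $\gamma$.

2) The laws of $(z_1,\dots,z_{k-1})$ and its negative are at total variation distance $O(\gamma k)$.

3) For $1\le j<k$, let $\bar z=\mathrm E[z\mid(\mu_l,\nu_l)_{l<j}]$ and $\zeta=z-\bar z$. Then $\zeta$ is independent of $(\mu_l,\nu_l)_{l<j}$, and $\|z\|,\|\bar z\|,\|\zeta\|\le M$. The vector $\bar z$ vanishes after coordinate $j$, and $\zeta$ vanishes before coordinate $j$. The covariance $\Sigma$ of $\zeta$ is diagonal, with entries in $[1/2,1]$ in coordinates $j,\dots,k$.

4) Let $\pi$ be the density of a matrix $Z$ with $N$ independent rows distributed as $z$. There is a function $0\le\pi_0\le\pi$ with $\int\pi_0\ge1-1/N$ such that $\pi(Z+\Delta)\ge\pi_0(Z)/2$ whenever $\|\Delta\|_F\le N^{-5}$.

*Proof:* The partial sums are

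$$\sum_{l\le j}z_l=\beta+\sum_{l<j}\mu_l+\frac{\mu_j-\nu_j}2\quad(j<k),\qquad \sum_{l\le k}z_l=\beta+\sum_{l<k}\mu_l+\frac{\beta\nu_k}{12}. \tag{2}$$

Since $k/K=\beta/4$ and $|\nu_k|\le3$, the last sum is at least $\beta/2$. Its second moment is $k-1+145\beta^2/144\le k$. This proves 1).

With probability at least $1-k/K^2=1-\gamma^2/4$, all the $\mu_j$ equal $-1/K$. Given this event, the first $k-1$ partial sums are the independent symmetric variables $-\nu_j/2$, shifted by constants in $[0,\beta]$. The function $\sqrt\psi$ is Lipschitz and compactly supported. Each partial sum is therefore at squared Hellinger distance $O(\beta^2)$ from its negative. Subadditivity gives total variation distance $O(\beta\sqrt k)$, which proves 2).

For 3), note that $\mu_l+\nu_l$ and $\mu_l-\nu_l$ are uncorrelated. All coordinates are bounded by $2K$, and $2K\sqrt k=4k/\gamma\le M$. The remaining assertions follow from the definition of $z$.

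For 4), let $\pi_0$ be the density of $Z$ restricted to the event that all $Nk$ variables $\nu$ satisfy $|\nu|\le\sqrt7-1/N$. The complement has probability $O(k/N^2)$. Given the $\mu$'s, (2) is an affine bijection between $Z$ and the $\nu$'s. Adding $\Delta$ changes each $\nu$ by at most $N^{-4}$, and hence changes each $\ln\psi(\nu)$ by $O(N^{-3})$. Multiplying over the entries and summing over the values of the $\mu$'s proves 4). $\square$

The next lemma is an exact change of variables for one least-squares problem.

**Lemma 4:** Let $H,\mathcal D$ be Euclidean spaces with $\dim\mathcal D\ge2$, let $q=k+\dim\mathcal D$, and let $\kappa>0$. Let $S$ be positive semidefinite on $H$ with rank greater than $q$, and let $f\ne0$ lie in its range. Call $o\in H$ *admissible* if there are $u\in H$, a unit vector $r$, and $c,\sigma>0$ such that

$$u^TSu>0,\qquad f-cSu=\sigma r,\qquad u^Tr=0,\qquad o=u-\kappa r. \tag{3}$$

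1) An admissible $o$ determines $(u,r,c,\sigma)$.

2) For almost every linear map $B:\mathbb R^k\oplus\mathcal D\to H$, the minimizer of $\frac12(Bw)^TS(Bw)-f^TBw$ has the form $c(\alpha,v)$ with $c>0$ and $\|v\|=1$. The vector $u=B(\alpha,v)$ satisfies (3) for some $r,\sigma,o$. The restriction $B'$ of $B$ to $\mathbb R^k\oplus v^\perp$ takes values in $r^\perp$.

3) Put $\ell=\kappa c/\sigma$. Let $S'$ be the restriction to $r^\perp$ of the quadratic form $S_u=S-Suu^TS/(u^TSu)$. The map $B\mapsto(\alpha,v,o,B')$ is injective, and

$$dB=\frac{\det(\ell B'^TS'B')}{\kappa^{q-1}\det(I+\ell S')}\ d\alpha\,dv\,do\,dB'. \tag{4}$$

Here $dv$ is surface measure, and the other measures are Lebesgue measures.

*Proof:* We argue in three steps.

*Step 1:* Suppose that two solutions of (3), indexed by $1$ and $2$, have the same $o$. Then $u_1^Tr_2=u_2^Tr_1=\kappa(r_1^Tr_2-1)\le0$. For $e=c_1u_1-c_2u_2$, it follows that

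$$e^TSe=e^T(\sigma_2r_2-\sigma_1r_1)=c_1\sigma_2u_1^Tr_2+c_2\sigma_1u_2^Tr_1\le0 .$$

Thus $Se=0$, so $\sigma_1r_1=\sigma_2r_2$. This determines $\sigma$, $r$, $u=o+\kappa r$, and $c=f^Tu/(u^TSu)$, which proves 1).

For almost every $B$, the matrix $B^TSB$ is invertible and $f$ is outside the range of $SB$, because $\operatorname{rank}S>q$. If the minimizer had no $\mathcal D$-component, then $B\mathcal D$ would be orthogonal to a nonzero residual determined by $B|_{\mathbb R^k}$. This is a null event. The normal equations $B^Tr=0$ now give 2). Injectivity holds because $(\alpha,v,u,B')$ determines $B$.

*Step 2:* We compute the Jacobian of $B\mapsto(\alpha,v,u,B')$ at a fixed point. The vector $e_0=(\alpha,v)$, together with an orthonormal basis of $\mathbb R^k\oplus v^\perp$, forms a basis of determinant $\pm1$. A variation $\dot B$ therefore has three components: $\dot Be_0$, the $r^\perp$-part of its restriction to $\mathbb R^k\oplus v^\perp$, and the remaining part $ra^T$, where $a\in\mathbb R^{q-1}$.

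Write $\theta=(\dot\alpha,\dot v)$. Then $\dot u=\dot Be_0+B'\theta$. In moving orthonormal frames, the variation of $B'$ is the second component plus terms linear in $\theta$ and $\dot u$. These additional terms do not affect the determinant. The Jacobian is thus the determinant of $a\mapsto\theta$, with the first two components set to zero.

For such a variation, the residual $\sigma r$ changes by $-S(\dot c\,u+cB'\theta)$. The normal equation in direction $e_0$ makes this change orthogonal to $u$, so it equals $-cS_uB'\theta$. The other normal equations give $\sigma a=cB'^TS'B'\theta$. Hence

$$dB=(c/\sigma)^{q-1}\det(B'^TS'B')\,d\alpha\,dv\,du\,dB'.$$

*Step 3:* Regard $c,\sigma,r$ as functions of $u$. If $\dot u\perp r$, differentiating $u^T(f-cSu)=0$ shows that the residual changes by $-cS_u\dot u$. Therefore $\dot o=(I+\ell S')\dot u\in r^\perp$. For every variation, $r^T\dot o=r^T\dot u$. Thus $do=\det(I+\ell S')\,du$, and (4) follows. $\square$

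We now apply Lemma 4 to successive fits. Let $A=[Z,G]$ have $N$ independent rows distributed as $(z,g)$. Consider

$$w_s=\arg\min_w\ (b_s-Aw)^TP_s(b_s-Aw),\qquad 1\le s\le t, \tag{5}$$

where $b_s$ and the diagonal matrix $P_s$ are measurable functions of $Aw_1,\dots,Aw_{s-1}$. For the rest of this appendix, all weights are strictly positive.

Let $U_s$ be the span of $Aw_l$, $l<s$. Let $H_s$ be the orthogonal complement of the residuals $P_l(b_l-Aw_l)$, $l<s$. It contains the columns of $A$. Define $S_s$ and $f_s$ on $H_s$ by

$$\min_{u'\in U_s}\tfrac12(b_s-u-u')^TP_s(b_s-u-u')=\tfrac12u^TS_su-f_s^Tu+\text{const}. \tag{6}$$

The kernel of $S_s$ is $U_s$, and $f_s$ lies in its range. If $f_s=0$, then $Aw_s\in U_s$ can be computed from the earlier answers. In that case we let the scheme fit a target in $H_s\setminus U_s$ instead. This only enlarges the span of its fits, so we assume $f_s\ne0$.

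Start with $B_1=A$. In round $s$, apply Lemma 4 to $(H_s,S_s,f_s,B_s)$ with $\kappa=\sqrt D$, and put $B_{s+1}=B_s'$. Here $q=d-s+1<N-2(s-1)=\operatorname{rank}S_s$. We obtain orthonormal vectors $v_s$, orthonormal vectors $r_s$, and

$$u_s=Z\alpha_s+Gv_s,\qquad U_{s+1}=\operatorname{span}(u_1,\dots,u_s),\qquad H_{s+1}=\{r_1,\dots,r_s\}^\perp .$$

The vectors $(\alpha_s,v_s)$ span the same space as the $w_s$. With independent standard Gaussian variables $\omega_{sl}$, set

$$O_s=o_s+\sum_{l<s}\omega_{sl}r_l,\qquad \mathbf O=(O_1,\dots,O_t),\qquad \boldsymbol\alpha=(\alpha_1,\dots,\alpha_t).$$

The history of the scheme can be reconstructed from $\mathbf O$ alone. Indeed, $o_s$ is the projection of $O_s$ onto $H_s$, and it determines $c_su_s$. The score vector is then $c_su_s+u'$, where $u'$ is the minimizer in (6).

Call an arbitrary matrix $\mathbf O$ *admissible* if every $o_s$ in this reconstruction is admissible. For such a matrix, $r_s$ lies in the range of $S_s$, so

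$$r_s^TO_l=0\qquad(l<s). \tag{7}$$

Put $T_s=\ell_sS_s(I+\ell_sS_s)^{-1}$, extended by zero on $H_s^\perp$. Rearranging (3), with $S_s^+$ the pseudoinverse, gives

$$\kappa r_s=T_s\big(S_s^+f_s/c_s-O_s\big). \tag{8}$$

For a *fixed* matrix $\boldsymbol\alpha$, let $\mathrm P_{\boldsymbol\alpha}$ be the experiment in which $Z$ has density $\pi$ and

$$\mathbf O=Z\boldsymbol\alpha+\boldsymbol\xi,$$

where $\boldsymbol\xi=(\xi_1,\dots,\xi_t)$ is an independent $N\times t$ standard Gaussian matrix. Define the event

$$\mathcal C=\{\mathbf O\text{ is admissible, and }\operatorname{tr}T_s\ge d/4,\ \|Z^Tr_s\|\le N^{-11}\text{ for all }s\}.$$

**Lemma 5:** With probability $1-O(k^2/d)$, the matrix $\boldsymbol\alpha$ produced by (5) satisfies

$$\max_s\|\alpha_s\|\le N^7\qquad\text{and}\qquad \mathrm P_{\boldsymbol\alpha}(\mathcal C)\ge e^{-\Lambda/2}. \tag{9}$$

*Proof:* We argue in four steps.

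*Step 1:* We first bound $\boldsymbol\alpha$. Put $\varepsilon=N^{-6}$. Let $\mathcal B$ be the set of $(Z,G)$ for which the span of the fits contains a vector $(\alpha,v)$ with $\varepsilon\|\alpha\|>2\|v\|$. Let $Q$ be a uniformly random $D\times k$ matrix with orthonormal columns.

Fix $(Z,G)$ of full column rank. Replacing $Z$ by $Z-\varepsilon GQ$ preserves the column space, and hence all the scores. It changes each fit $(\alpha,v)$ into $(\alpha,v+\varepsilon Q\alpha)$. Let $\Pi$ project onto the span of the original $v$'s. Since $\mathrm E\|\Pi Q\|_F^2\le tk/D$, we have $\|\Pi Q\|^2\le3/4$ with probability at least $1-2tk/D$. In that case, $\|v+\varepsilon Q\alpha\|\ge\varepsilon\|\alpha\|/2$ throughout the span. By part 4) of Lemma 3,

$$\int_{\mathcal B\cap\{\|G\|_F\le N\}}\pi_0(Z)\varphi(G)\ \le\ 2\,\mathrm E_Q\int_{\mathcal B}\pi(Z+\varepsilon GQ)\varphi(G)\ \le\ \frac{4tk}D .$$

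Also, $\|G\|_F\le N$ and $\sum\omega_{sl}^2\le N$ hold except with probability $O(k^2/d)$. Moreover,

$$\|\mathbf O-Z\boldsymbol\alpha\|_F^2=\sum_s\|Gv_s\|^2+tD+\sum_{l<s}\omega_{sl}^2. \tag{10}$$

At a cost of $O(k^2/d)$ in probability, we may therefore replace $\pi$ by $\pi_0$ and restrict to

$$\max_s\|\alpha_s\|\le N^7,\qquad\|\mathbf O-Z\boldsymbol\alpha\|_F\le2N. \tag{11}$$

*Step 2:* Apply (4) successively for $s=1,\dots,t$. At stage $s$, the earlier coordinates fix $S_s$ and $f_s$, so no regularity of the scheme is needed. The final coordinates are $\boldsymbol\alpha$, the $v_s$, $\mathbf O$, and $B_{t+1}=[Z,G']$. The columns of $Z$ and the $D-t$ columns of $G'$ range over $H_{t+1}$.

We have $\|G\|_F^2=\sum_s\|Gv_s\|^2+\|G'\|_F^2$. By (10), the joint density in the final coordinates is supported on admissible $\mathbf O$ and is at most

$$\pi_0(Z)\,\varphi(\mathbf O-Z\boldsymbol\alpha)\,\varphi(G')\prod_{s=1}^t\frac{e^{D/2}}{(2\pi)^{(D-s)/2}D^{(d-s)/2}}\cdot\frac{\det(\ell_sB_{s+1}^TS_s'B_{s+1})}{\det(I+\ell_sS_s')}. \tag{12}$$

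*Step 3:* We integrate out $G'$ and the $v_s$. In an orthonormal basis, the columns of $B_{s+1}$ are those of $Z$, the vectors $u_l-Z\alpha_l$ for $l>s$, and those of $G'$. The first two groups contain at most $2k$ columns, each of norm at most $2N$.

Let $\tau_i$ be the eigenvalues of $\ell_sS_s'$, and write $B_{s+1}$ in the corresponding eigenbasis. The Cauchy–Binet formula gives

$$\det(\ell_sB_{s+1}^TS_s'B_{s+1})=\sum_{|J|=d-s}\Big(\prod_{i\in J}\tau_i\Big)\det(B_{s+1,J})^2,$$

where $B_{s+1,J}$ consists of the rows in $J$. Expand each squared minor as a product of squared distances from a column to the span of the preceding columns.

The Gaussian columns are independent and have covariance at most the identity. Their squared distances are therefore conditionally dominated by $\chi_j^2$, for $j=D-t,\dots,1$. Since $\mathrm E(\chi_j^2)^t=\prod_{i<t}(j+2i)\le(j+t)^t$, each squared minor has $L^t$ norm at most $N^{O(k)}D!$.

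By Minkowski's inequality, the ratio of determinants in (12) has $L^t$ norm at most $N^{O(k)}D!\,\vartheta_s$, where

$$\vartheta_s=\frac{\sum_{|J|=d-s}\prod_{i\in J}\tau_i}{\prod_i(1+\tau_i)}.$$

Hölder's inequality bounds the expectation of the product of the $t$ ratios by the product of these norms. Integration over $v_s$ contributes the area of the unit sphere in $\mathbb R^{D-s+1}$. Stirling's formula gives

$$\frac{D!\,e^{D/2}}{(2\pi)^{(D-s)/2}D^{(d-s)/2}}\cdot\frac{2\pi^{(D-s+1)/2}}{\Gamma((D-s+1)/2)}\le N^{O(k)} .$$

Thus, on (11), the density of $(\boldsymbol\alpha,\mathbf O,Z)$ is at most

$$N^{O(k^2)}\,\pi_0(Z)\,\varphi(\mathbf O-Z\boldsymbol\alpha)\prod_s\vartheta_s. \tag{13}$$

The number $\vartheta_s$ is the probability that a sum $X$ of independent Bernoulli variables with means $\tau_i/(1+\tau_i)$ equals $d-s$. In particular, $\vartheta_s\le1$. The min–max principle gives $\mathrm EX\le\operatorname{tr}T_s$. If $\operatorname{tr}T_s<d/4$, then

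$$\vartheta_s\le2^{-(d-s)}\,\mathrm E2^X\le2^{-3d/4}e^{d/4}\le e^{-d/4}.$$

*Step 4:* In (13), the columns of $Z$ lie in $H_{t+1}$. Replace $Z$ by $\tilde Z=Z+(r_1,\dots,r_t)W$, and average over $W\in[-N^{-12},N^{-12}]^{t\times k}$. The measure $dZ\,dW$ is Lebesgue measure on $\mathbb R^{N\times k}$. By Lemma 3 and (11),

$$\pi_0(Z)\varphi(\mathbf O-Z\boldsymbol\alpha)\le4\,\pi(\tilde Z)\varphi(\mathbf O-\tilde Z\boldsymbol\alpha),\qquad\|\tilde Z^Tr_s\|\le N^{-11}.$$

Integrate over $\mathbf O$ and $\tilde Z$. The density of $\boldsymbol\alpha$, under the restrictions of Step 1, is then at most

$$N^{O(k^2)}\big(\mathrm P_{\boldsymbol\alpha}(\mathcal C)+e^{-d/4}\big).$$

The permitted range of $\boldsymbol\alpha$ has volume $N^{O(k^2)}$. The part of it on which (9) fails therefore has mass at most $N^{O(k^2)}(e^{-\Lambda/2}+e^{-d/4})\le1/d$. $\square$

For $\alpha\in\mathbb R^k$, let $\alpha^{\ge j}$ be the vector obtained by setting the first $j-1$ coordinates to zero. The last lemma says that each fit advances by at most two links of the chain.

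**Lemma 6:** If a fixed $\boldsymbol\alpha$ satisfies (9), then $\|\alpha_s^{\ge2s+1}\|\le\eta$ for every $s$.

*Proof:* We use induction on $s$. Let $j\in\{2s-1,2s\}$, so that $\|\alpha_l^{\ge j}\|\le\eta$ for all $l<s$. Writing $a=\alpha_s^{\ge j}$, we shall prove

$$\|a\|\le m^3,\qquad\|\alpha_s^{\ge j+1}\|\le\eta/3+m^{-10}\|a\|. \tag{14}$$

For $j=2s-1$, this gives $\|\alpha_s^{\ge2s}\|\le2m^{-7}$. For $j=2s$, it then gives $\|\alpha_s^{\ge2s+1}\|\le\eta/3+2m^{-17}\le\eta$, as required. We prove (14) in three steps, working under $\mathrm P_{\boldsymbol\alpha}$.

*Step 1:* Write $Z=\bar Z+\Xi$ by applying part 3) of Lemma 3 to each row, and denote the rows of $\Xi$ by $\zeta_i$. Let $F$ have rows $\alpha_l^{\ge j}$, $l<s$. Then $\|F\|\le\sqrt k\,\eta\le m^{-15.5}$.

Condition on the variables $(\mu_l,\nu_l)_{l<j}$ of all rows, on $O_1,\dots,O_{s-1}$, and on $\xi_s$. This fixes $\bar Z$, $S_s$, $f_s$, and the matrix

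$$Y=\Xi F^T+(\xi_1,\dots,\xi_{s-1}).$$

If the earlier columns are not admissible, then $\mathcal C$ fails, so we disregard that case. Except with probability $O(Ne^{-\Lambda})$, we have $\|\xi_s\|\le N$ and $\|Y_i\|\le4\sqrt\Lambda$ for every row $Y_i$. Assume these bounds.

The $\zeta_i$ are conditionally independent. Relative to its original law, $\zeta_i$ has density proportional to

$$\exp\big(Y_i^TF\zeta-\tfrac12\|F\zeta\|^2\big).$$

Put $\delta=m^{-12}$, so that $4\sqrt\Lambda\,M\|F\|\le\delta$ and $\delta^2\sqrt N\le1$. Since $\zeta$ is centered, the normalized density is $1+Y_i^TF\zeta+O(\delta^2)$. Since $\|\Sigma\|\le1$, the conditional mean of $\zeta_i$ is $\Sigma F^TY_i+O(\delta^2)$. Its conditional covariance is $\Sigma+O(\delta)$ in operator norm.

Fix a unit vector $\theta$ supported on coordinates $j,\dots,k$, and set

$$h=(\Xi-YF\Sigma)\theta .$$

The entries of $h$ are conditionally independent, are bounded by $2M$, and have means $O(\delta^2)$.

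*Step 2:* We record two consequences of $\mathcal C$. By (7) and (9), for $l<s$,

$$|\xi_l^Tr_s|=|\alpha_l^TZ^Tr_s|\le N^{-4}.$$

Expanding $h$ gives

$$h^Tr_s=\theta^TZ^Tr_s-\theta^T\bar Z^Tr_s-\theta^T\Sigma F^T\big(F\Xi^Tr_s+(\xi_l^Tr_s)_{l<s}\big).$$

Only column $j$ of $\bar Z$ contributes, and $\|F\|^2M\sqrt N\le1$. Hence

$$|h^Tr_s|\le|\theta_j|M\sqrt N+2. \tag{15}$$

Next, $O_s=\bar Z\alpha_s+\Xi a+\xi_s$, so (8) becomes

$$T_s\Xi a=e-\kappa r_s,\qquad e=T_s\big(S_s^+f_s/c_s-\bar Z\alpha_s-\xi_s\big). \tag{16}$$

In particular, $\|e\|\le R:=\sqrt d+M\sqrt N\|a\|$.

*Step 3:* The scalars $\ell_s,c_s$ depend on $\Xi$, so we need estimates that are uniform in them. Write $T(\ell)=\ell S_s(I+\ell S_s)^{-1}$. Every $T(\ell)$ is a convex combination of $0$ and the projections onto the leading eigenvectors of $S_s$. There are at most $N$ such projections.

For each projection, center $h$ and $\Xi a$, and apply Lemma 1 with polarization. The entries of $\Xi a$ have conditional means $O(\delta\|a\|)$. Except with conditional probability $O(Ne^{-\Lambda})$, we obtain, for all $\ell$,

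$$\big|h^TT(\ell)\Xi a-\theta^T\Sigma a\,\operatorname{tr}T(\ell)\big|=O\big(\delta N+M^2\sqrt{\Lambda N}\big)\|a\|=O(m^{29})\|a\|. \tag{17}$$

Now consider all vectors $e$ of the form in (16), with arbitrary $\ell,c>0$ and $\|e\|\le R$. Each can be written as $\chi\,u(\ell)-T(\ell)u_0$, where

$$u(\ell)=\frac{T(\ell)S_s^+f_s}{\|T(\ell)S_s^+f_s\|},\qquad u_0=\bar Z\alpha_s+\xi_s,\qquad |\chi|,\|u_0\|\le N^9 .$$

In an eigenbasis of $S_s$, each coordinate of $T(\ell)u_0$ is monotone in $\ell$. Each coordinate of $u(\ell)$ has constant sign, and its square is a rational function of degree at most $2N$ with values in $[0,1]$. Both curves therefore have length $N^{O(1)}$. Consequently, the set of vectors $e$ has a $1/N$-net of size $N^{O(1)}$.

Apply Lemma 1 on this net, using $\|h\|\le N$ and $\delta^2\sqrt N\le1$. Except with conditional probability $N^{O(1)}e^{-\Lambda}$, all these vectors satisfy

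$$|h^Te|=O(M\sqrt\Lambda\,R)=\tilde O\big(m^{23}+m^{25.5}\|a\|\big). \tag{18}$$

The exceptional events have total probability less than $e^{-\Lambda/2}$. By (9), some outcome in $\mathcal C$ satisfies (15)–(18). At that outcome, multiply (16) by $h^T$ and use $\operatorname{tr}T_s\ge m^{40}/4$. This yields the deterministic inequality

$$|\theta^T\Sigma a|=\tilde O\big(m^{-17}+m^{-11}\|a\|+m^{2.5}|\theta_j|\big).$$

Recall that $\Sigma$ is diagonal, with entries at least $1/2$ in coordinates $j,\dots,k$. Taking $\theta$ in the direction of $a$ proves the first bound in (14). Taking $\theta$ in the direction of $\alpha_s^{\ge j+1}$, for which $\theta_j=0$, proves the second. If either vector is zero, the corresponding bound is immediate. $\square$

## Appendix B

*Proof of Theorem 1:* We argue in four steps.

*Step 1:* Consider the fits (5) with positive weights. By Lemmas 5 and 6, with probability $1-O(k^2/d)\ge1-d^{-1/2}$, the last coordinate of every $\alpha_s$ has absolute value at most $\eta$. The $v_s$ are orthonormal, and $\sqrt t\,\eta\le d^{-1/3}$. Writing $\alpha^{(k)}$ for the last coordinate of $\alpha$, we conclude that

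$$|\alpha^{(k)}|\le d^{-1/3}\|v\|\qquad\text{for all }(\alpha,v)\in\operatorname{span}(w_1,\dots,w_t). \tag{19}$$

*Step 2:* Now allow zero weights, with each minimizer almost surely unique. Fix $\varepsilon>0$. By the theorems of Lusin and Tietze, there are continuous rules with nonnegative weights that agree with the given rules along the actual history with probability at least $1-\varepsilon$.

Add $1/i$ to every weight in these continuous rules. On the event of agreement, induction on $s$ shows that the resulting fits converge to the original fits as $i\to\infty$. By Step 1 and Fatou's lemma, the perturbed fits satisfy (19) for infinitely many $i$ with probability at least $1-d^{-1/2}$. Condition (19) is closed in $(w_1,\dots,w_t)$. Letting $\varepsilon\to0$ gives (19) for the original fits, with the same probability bound.

*Step 3:* Let $L$ be a $d\times d$ matrix with independent rows distributed as $(z,g)$. It is almost surely invertible. Use the inputs

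$$\mathbf x=y\,L^{-T}(z,g),$$

and put $w=L^{-1}\mathbf w$. Then $y\,\mathbf w^T\mathbf x=w^T(z,g)$ and $\lambda\|\mathbf w\|^2=\lambda\|Lw\|^2$.

Thus (1) is an instance of (5). The first $n$ rows of $A$ are the vectors $(z,g)$ of the examples, with weights $p_i$ and targets $y_ib_i$. The last $d$ rows are those of $L$, with weights $\lambda$ and targets $0$. The labels and the randomness of the scheme are independent of $A$, so we may condition on them. Hence (19) holds for every scheme with probability at least $1-d^{-1/2}$.

If $\lambda=0$ in every round, neither the scores nor $\mathcal R$ depend on $L$. In that case $L$ may be replaced by the identity.

*Step 4:* Suppose that (19) holds. Then there is $u\in\mathbb R^D$ with $\|u\|\le d^{-1/3}$ such that $\alpha^{(k)}=u^Tv$ throughout the span. The scores of a fresh example are therefore functions of

$$y\,(z_1,\dots,z_{k-1},\ g+z_ku).$$

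Removing the shift $z_ku$ changes the law of this vector, given $y$, by at most $\|u\|\,\mathrm E|z_k|\le d^{-1/3}$ in total variation. The vector $g$ is symmetric and independent of $z$. By part 2) of Lemma 3, the two class-conditional laws of the scores are thus at total variation distance at most $O(\gamma k)+2d^{-1/3}=O(\gamma t)$.

For equally likely labels, the Bayes error is one half of one minus this distance. This proves Theorem 1. $\square$

## Appendix C

*Proof of Theorem 2:* Put $\mathbf a_i=y_i\mathbf x_i$. Rescale $\mathbf w_*$ so that $\mathbf a_i^T\mathbf w_*\ge1$ almost surely and $\mathrm E(\mathbf a_i^T\mathbf w_*)^2\le\gamma^{-2}$. Define

$$\mathcal L(\mathbf w)=\frac1{2n}\sum_i(1-\mathbf a_i^T\mathbf w)_+^2,\qquad\langle\mathbf w,\mathbf w'\rangle_p=\frac1n\sum_ip_i(\mathbf a_i^T\mathbf w)(\mathbf a_i^T\mathbf w').$$

The residual of FLD at example $i$ is a rational function of the positive weights. Almost surely, $e_i=0$ only if this function vanishes identically. In that case, $\mathbf a_i^T\mathbf w=1$ for every fit and every iterate. Thus $q_ie_i=(1-\mathbf a_i^T\tilde{\mathbf w})_+$ for all $i$.

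Subtracting the normal equations for $p$ and $p^0$ gives, for every $\mathbf w$,

$$\langle\Delta,\mathbf w\rangle_p=\frac1n\sum_iq_ie_i\,\mathbf a_i^T\mathbf w=-\nabla\mathcal L(\tilde{\mathbf w})^T\mathbf w .$$

Since $p_i\ge1$, it follows that $\mathcal L(\bar{\mathbf w}_j)\le\mathcal L(\tilde{\mathbf w})-\frac12\|\Delta\|_p^2$. Compare $\tilde{\mathbf w}$ with $(1-\theta_j)\bar{\mathbf w}_{j-1}+\theta_j\mathbf w_*$. Convexity and $\mathcal L(\mathbf w_*)=0$ give

$$\mathcal L(\tilde{\mathbf w})\le(1-\theta_j)\mathcal L(\bar{\mathbf w}_{j-1})+\theta_j\langle\Delta,\mathbf w_*-\hat{\mathbf w}_{j-1}\rangle_p .$$

Combining these inequalities and completing the square, we obtain

$$\frac{\mathcal L(\bar{\mathbf w}_j)}{\theta_j^2}+\frac12\|\hat{\mathbf w}_j-\mathbf w_*\|_p^2\ \le\ \frac{1-\theta_j}{\theta_j^2}\mathcal L(\bar{\mathbf w}_{j-1})+\frac12\|\hat{\mathbf w}_{j-1}-\mathbf w_*\|_p^2 .$$

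Let $\Psi_j$ be the left side with $p^0$ in place of $p$, and let $\Psi_0=\frac12\|\mathbf w^0-\mathbf w_*\|_{p^0}^2$. We have $\theta_1=1$, $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$, and $|p_i/p_i^0-1|\le1/(2t)$. Hence

$$\Psi_{t-1}\le\Big(\frac{2t+1}{2t-1}\Big)^{t-1}\Psi_0\le\mathrm e\,\Psi_0 .$$

The vector $(\mathbf a_i^T(\mathbf w^0-\mathbf w_*))_i$ is a $p^0$-orthogonal projection of $(1-\mathbf a_i^T\mathbf w_*)_i$. Therefore $\Psi_0\le\frac3{2n}\sum_i(\mathbf a_i^T\mathbf w_*)^2$.

The training error is at most $2\mathcal L(\bar{\mathbf w}_{t-1})\le8\Psi_{t-1}/t^2$. Its expectation is at most $12\mathrm e/(\gamma t)^2\le33/(\gamma t)^2$. Lemma 2 completes the proof. $\square$

*Proof of Corollary 1:* The upper bound is trivial for $t=1$ and follows from Theorem 2 otherwise. For the lower bound, put

$$\gamma_0=\frac1{t\max\{12,4C_1\}},\qquad\vartheta=\min\Big\{\frac12,\frac{\gamma_0^2}{2\gamma^2}\Big\}.$$

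With probability $1-\vartheta$, let $\mathbf x=(y,0,\dots,0)$ for a uniform label $y$. With probability $\vartheta$, let $\mathbf x=(0,\mathbf x')$, where $(\mathbf x',y)$ follows the transformed distribution $\rho_0(d-1,\gamma_0,t)$ of Theorem 1. Some $\mathbf w$ satisfies $y\mathbf w^T\mathbf x\ge1$ almost surely and

$$\mathrm E(\mathbf w^T\mathbf x)^2\le1+\vartheta/\gamma_0^2\le\gamma^{-2}.$$

The mixture therefore has margin $\gamma$.

Condition on which examples come from the second component. With probability tending to one, their number lies between $d-1$ and $(d-1)^{1.02}$. Problem (1) splits between the two components, so the scheme induces a $t$-round scheme on the second one. By Theorem 1, its error on that component is at least $1/4$ with probability tending to one.

The expected error is thus at least $(1-o(1))\vartheta/4$, uniformly over schemes, on average over the change of coordinates. For each scheme, some fixed change of coordinates gives at least this average. Since $\vartheta$ has order $\min\{1,(\gamma t)^{-2}\}$, the result follows. $\square$

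## References

[1] B. Zou, L. Li, Z. Xu, T. Luo, and Y. Y. Tang, "Generalization performance of Fisher linear discriminant based on Markov sampling," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 2, 2013.

[2] J. Xu, Y. Y. Tang, B. Zou, Z. Xu, L. Li, Y. Lu, and B. Zhang, "The generalization ability of SVM classification based on Markov sampling," *IEEE Trans. Cybern.*, vol. 45, no. 6, 2015.

[3] B. Zou, C. Xu, Y. Lu, Y. Y. Tang, J. Xu, and X. You, "$k$-times Markov sampling for SVMC," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 4, 2018.

[4] T. G. Dietterich, "Ensemble methods in machine learning," in *Multiple Classifier Systems*. Springer, 2000.

[5] G. Kolossov, A. Montanari, and P. Tandon, "Towards a statistical theory of data selection under weak supervision," in *Proc. ICLR*, 2024.

[6] P. M. Long and R. A. Servedio, "Algorithms and hardness results for parallel large margin learning," *J. Mach. Learn. Res.*, vol. 14, 2013.

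[7] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[8] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

[9] Y. T. Lee and A. Sidford, "Solving linear programs with sqrt(rank) linear system solves," arXiv:1910.08033.

[10] A. Jambulapati, Y. P. Liu, and A. Sidford, "Improved iteration complexities for overconstrained $p$-norm regression," arXiv:2111.01848.

[11] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[12] A. Shashua, "On the relationship between the support vector machine for classification and sparsified Fisher's linear discriminant," *Neural Process. Lett.*, vol. 9, 1999.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

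[14] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," in *Proc. FOCS*, 2017.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*. Springer, 1988.

[16] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[17] M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, "State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees," preprint, 2025.

[18] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

[19] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

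[20] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.

[21] Y.-C. Ho and R. L. Kashyap, "An algorithm for linear inequalities and its applications," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Stat. Assoc.*, vol. 58, 1963.

[23] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[24] V. Vapnik, *Statistical Learning Theory*. Wiley, 1998.
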